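\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tX}{\boldsymbol{\mathcal X}}
\newcommand{\tC}{\boldsymbol{\mathcal C}}
\newcommand{\tE}{\boldsymbol{\mathcal E}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vect}{vec}
\renewcommand{\hat}{\widehat}

\title{A Short Proof of the Oracle Inequality\\ for Tensor Transformation Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wen, Chen and Chen stated a high probability bound on the in-sample and out-of-sample errors of a deep ReLU network trained on the Tucker core of a tensor feature. We give a short proof from first principles. Unbiased rounding makes the network class finite on any sample, linear algebra counts it, and one exponential moment controls both errors together with the label noise. The original statement leaves its regularity conditions implicit. We assume a bounded Lipschitz regression function, sub-Gaussian noise, nondegenerate loadings, and a core with at most a constant times as many entries as the loading matrices. Loadings may be fitted on the training sample once its size exceeds an explicit threshold depending on the dimensions and the noise level. Examples show that neither the condition on the core nor the dependence of the threshold on the dimensions can be removed.
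\end{abstract}

\section{Introduction}

A tensor feature with many entries is often governed by a small core. The \emph{Tensor Transformation Layer} (TTL) of Wen, Chen and Chen \cite{wen} exploits this by fitting a ReLU network to an estimate of the core. Their main result \cite[Theorem 3.2]{wen} says that, for large $n$ and with probability at least $1-3\exp(-t)$, the in-sample and out-of-sample mean squared errors satisfy
\begin{equation}\label{eq:target}
\err_n(\hat m)+\err(\hat m)\le C\,(\delta_{opt}+\delta_{apr}+\delta_{sto}+\delta_{cor}+t/n).
\end{equation}
The first two terms are the optimization and approximation errors. For a network of depth $L$ and width $W$, and a tensor with dimensions $D_m$, ranks $R_m$ and noise level $\sigma$, the next two are
\[
\delta_{sto}=(W^2L^2+WLR)\log(WLR)\,\frac{\log n}{n},\qquad \delta_{cor}=\frac{\sigma^2K}{D},
\]
where $D=\prod_m D_m$, $R=\prod_m R_m$ and $K=\sum_m D_mR_m$.

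The arXiv text of \cite{wen} contains neither a proof nor a list of regularity conditions. The closest proved statement is the theorem of Fan and Gu \cite[Theorem 1]{fangu} for vector features, and we model our conditions on theirs. The established route to such a theorem is long. Warren's theorem bounds the pseudo-dimension of the networks, and the pseudo-dimension bounds their covering numbers. One localized empirical process bound then handles the label noise, and a second compares the empirical and population norms.

In this paper, we replace that route by a count and an exponential moment. No chaining, peeling, pseudo-dimension or theorem of real algebraic geometry is used, and the only tail inequality is Markov's. Our contributions are the following.
(1) We prove \eqref{eq:target} under the conditions of Section~\ref{sec:prelim} when $R\lesssim K$ and $WLR\ge2$. Along the way the factor $\log(WLR)$ disappears.
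(2) The proof covers loadings independent of the sample for every $n\ge2$. For large $n$ and sub-Gaussian tensor noise, it also covers the least-squares Tucker decomposition of the sample itself, with no eigengap condition.
(3) We show that \eqref{eq:target} can fail without $R\lesssim K$, a condition not displayed in \cite{wen}, and that ``large $n$'' must depend on $D$ when the sample is reused.

\subsection{Related Work}

\textbf{Networks on Latent Factors.} Fan and Gu \cite{fangu} estimate latent factors by a projection independent of the sample. The comparison network of Section~\ref{sec:comp}, which undoes the projection in its first layer, is theirs. Chen, Li, Zheng and Pei \cite{dctnn} carry their framework over to tensors, with an additional sparse channel. Our treatment of fitted loadings uses the rank argument of reduced-rank regression \cite{bunea} and the usual net bound for random matrices \cite{vershynin}.

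\textbf{Counting Networks.} Partitioning the parameter space one layer at a time is due to Bartlett, Maiorov and Meir \cite{bmm} and was refined in \cite{bhlm}. Both rely on a form of Warren's theorem \cite{warren}. A cruder count suffices here. We prove it by the classical device of deforming a polynomial so that its critical points are easy to count; see \cite{bpr}.

\textbf{Exponential Moments.} Ghost samples go back to Vapnik and Chervonenkis \cite{vc}. Swapping inequalities with unequal weights on the two samples appear in \cite{sz,hd}, and offset Rademacher complexity \cite{lrs} uses a negative quadratic term in place of localization. Unbiased rounding is the dithering of signal processing \cite{gray}. What we add is their combination: rounding leaves the noise term exactly unchanged on average, and a single quadratic term pays for both the noise and the ghost sample.

\section{Preliminaries}\label{sec:prelim}

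\textbf{Problem Setting.} Let $(\tC_i,\tE_i,\varepsilon_i)$, $i\le n$, be i.i.d.\ copies of $(\tC,\tE,\varepsilon)$. We observe $(\tX_i,y_i)$ from the model
\[
\tX=\tC\times_1U_1\times_2\cdots\times_MU_M+\tE,\qquad y=m^*(\tC)+\varepsilon,
\]
with fixed $U_m\in\RR^{D_m\times R_m}$ and $R_m\le D_m$. Put $x=D^{-1/2}\vect\tX$, $e=D^{-1/2}\vect\tE$, $c=\vect\tC$ and $U=D^{-1/2}U_M\otimes\cdots\otimes U_1$. Then $x=Uc+e$. Writing $\mu=m^*(c)$, the two errors of a predictor $f$ are
\[
\err_n(f)=\frac1n\sum_{i=1}^n(f(x_i)-\mu_i)^2,\qquad \err(f)=\EE_{x,\mu}(f(x)-\mu)^2 .
\]
We write $s_{\min}$ for the least singular value and $A^+$ for the pseudo-inverse. The usual normalization $U_m^\top U_m=D_mI$ gives $s_{\min}(U)=1$.

\begin{definition}[Network class and TTL estimator]
Let $\cN$ consist of the ReLU networks $\RR^R\to\RR$ with $L$ hidden layers of width $W$, arbitrary real weights and biases, and output truncated to $[-B,B]$. Let $V=V_M\otimes\cdots\otimes V_1$, where the working loadings $V_m\in\RR^{D_m\times R_m}$ have orthonormal columns. The TTL estimator is $\hat m(x)=\hat f(V^\top x)$, where $\hat f\in\cN$ minimizes $n^{-1}\sum_i(y_i-f(V^\top x_i))^2$ over $\cN$ to within $\delta_{opt}$.
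\end{definition}

\textbf{Regularity Conditions.} Fix $\kappa\ge1$. The symbol $\lesssim$ hides a constant depending only on $\kappa$.
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item There is a set $\Omega\subseteq\RR^R$, containing all points within distance $1/\kappa$ of the support of $c$, on which $m^*$ is $\kappa$-Lipschitz and $|m^*|\le B\le\kappa$.
\item $\EE[\exp(s\varepsilon)\mid x,\mu]\le\exp(\kappa^2s^2/2)$ for all $s\in\RR$.
\item $\EE\langle v,\vect\tE\rangle^2\le\sigma^2$ for all unit vectors $v$.
\end{enumerate}
The approximation error is $\delta_{apr}=\inf_{f\in\cN}\sup_\Omega|f-m^*|^2$. Taking the supremum over a larger set only weakens \eqref{eq:target}.

\textbf{Loadings.} We allow either of two ways to obtain $V$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item \emph{Independent loadings.} $V$ is independent of the sample and $s_{\min}(V^\top U)\ge1/\kappa$. This covers observed cores, known loadings and pilot samples. In this case we condition on $V$ throughout.
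\item \emph{Same-sample loadings.} $V$ is a function of $x_1,\dots,x_n$. The tensor noise is sub-Gaussian: if $\sigma>0$, then $\EE\exp(\langle v,\vect\tE\rangle^2/(4\sigma^2))\le2$ for all unit $v$. Either $V$ is a least-squares Tucker fit, that is, it minimizes $\sum_i\|x_i-VV^\top x_i\|^2$, and $s_{\min}(U)\ge1/\kappa$; or $V$ comes from any other algorithm and $s_{\min}(V^\top U)\ge1/\kappa$.
\end{enumerate}
Estimators are assumed measurable. The suprema below run over Borel-parametrized families, so they are universally measurable.

\section{Methodology: A Count and an Exponential Moment}

We build three components and combine them in Section~\ref{sec:main}. Throughout, $n\ge2$, conditions (A1)--(A3) hold, and we are in case (a) or (b).

First we fix a nonrandom class $\cF$ containing $\hat m$, and let $p$ be its number of parameters. A network in $\cN$ has
\[
p_0=(R+1)W+(L-1)(W+1)W+W+1\le 3(W^2L+WR)
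\]
parameters. In case (a), take $\cF=\{x\mapsto f(V^\top x):f\in\cN\}$, so $p=p_0$. In case (b), let the $K$ entries of $V_1,\dots,V_M$ vary freely as well, so $p=p_0+K$. This enlargement is unnecessary when $\sigma=0$. Then $V^\top x=(V^\top U)U^+x$ almost surely, and the first layer absorbs $V^\top U$. We therefore take $\cF=\{x\mapsto f(U^+x):f\in\cN\}$ and $p=p_0$ when $\sigma=0$.

\subsection{Counting Rounded Networks}

\begin{lemma}\label{lem:signs}
Let $q_1,\dots,q_k$ be polynomials on $\RR^p$ of degree at most $d$, where $k,d\ge1$. The vector $(\mathbf 1\{q_j(\theta)\ge0\})_{j\le k}$ takes at most $(2kd+1)^p$ values.
\end{lemma}

\begin{proof}
Choose one witness $\theta$ for each value. After adding a small positive constant to every $q_j$, no $q_j$ vanishes at a witness, and the witnesses still have distinct sign vectors. Put $r=2kd+1$ and
\[
F(\theta)=\prod_{j=1}^kq_j(\theta)^2-\gamma\sum_{l=1}^p\theta_l^{r+1},
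\]
with $\gamma>0$ so small that $F>0$ at every witness. The open set $\{F>0\}$ is bounded, and no $q_j$ vanishes on it. Hence distinct witnesses lie in distinct components. Each component contains a critical point of $F$, namely a point where $F$ is largest on its closure.

The equation $\partial F/\partial\theta_l=0$ expresses $\theta_l^r$ as a polynomial of degree less than $r$. By induction on total degree, every polynomial agrees on the critical set with a linear combination of the $r^p$ monomials whose exponents are all below $r$. Polynomials interpolate arbitrary values on any finite set, so there are at most $r^p$ critical points.
\end{proof}

Let $\eta=B/n$, and let $\cF^\circ=\{\eta\lfloor f/\eta\rfloor:f\in\cF\}$ be the class with rounded outputs.

\begin{lemma}\label{lem:count}
If $p\le n$, then $\cF^\circ$ has at most $N=n^{14pL}$ restrictions to any $2n$ points.
\end{lemma}

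\begin{proof}
We refine a partition of $\RR^p$ once per layer. Suppose that, on each cell, it is determined which pre-activations of the first $\ell-1$ layers are nonnegative at each of the $2n$ points. On a cell, the pre-activations of layer $\ell$ are then fixed polynomials in the parameters. Their degree is at most $\ell$, or $\ell+M$ if the loadings vary, and so at most $p\le n$.

For a hidden layer, split the cell according to which of these $2nW\le 2n^2$ polynomials are nonnegative. For the output layer, compare the $2n$ untruncated outputs with the $2n$ thresholds $j\eta$, $-n<j\le n$. These $4n^2$ comparisons determine the rounded outputs. By Lemma~\ref{lem:signs}, each of the $L+1$ steps multiplies the number of cells by at most $(8n^3+1)^p\le n^{7p}$.
\end{proof}

\subsection{In-sample and Out-of-sample Errors Together}

For a predictor $f$, write $a_i=f(x_i)-\mu_i$ and define its excess training loss
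\[
\Delta_n(f)=\frac1n\sum_{i}\big[(y_i-f(x_i))^2-\varepsilon_i^2\big]=\frac1n\sum_i(a_i^2-2\varepsilon_ia_i).
\]
Set $\lambda=1/(32\kappa^2)$. Then $\lambda a_i^2\le1/8$ whenever $|f|\le B$, and (A2) reads
\begin{equation}\label{eq:mgf}
\EE[\exp(8\lambda a\varepsilon)\mid x,\mu]\le\exp(\lambda a^2)\qquad(a\in\RR).
\end{equation}

\begin{lemma}\label{lem:joint}
Let $p\le n$ and $t>0$. With probability at least $1-\exp(-t)$, every $f\in\cF$ satisfies
\[
\err_n(f)+\err(f)\le4\Delta_n(f)+\frac{\log N+t}{\lambda n}+3\eta^2 .
\]
\end{lemma}

\begin{proof}
We must bound
\[
\Phi(f)=\err_n(f)+\err(f)-4\Delta_n(f)=\err(f)+\frac1n\sum_i(8\varepsilon_ia_i-3a_i^2).
\]

\emph{Rounding.} For $f\in\cF$ and $s\in[0,1)$, let $f_s=\eta\lfloor f/\eta+s\rfloor$. Since $\pm B$ are multiples of $\eta$, the function $f_s$ is obtained by raising the output bias of $f$ by $s\eta$, truncating and rounding down. Thus $f_s\in\cF^\circ$. Moreover $\int_0^1f_s\,ds=f$ and $|f_s-f|\le\eta$. Replacing $f$ by $f_s$ and averaging over $s$ therefore preserves the linear terms of $\Phi$, and raises each square by an amount in $[0,\eta^2]$. Hence
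\[
\Phi(f)\le\int_0^1\Phi(f_s)\,ds+3\eta^2\le\sup_{\cF^\circ}\Phi+3\eta^2 .
\]

\emph{Swapping.} Let $(x_i',\mu_i')_{i\le n}$ be an independent copy of $(x_i,\mu_i)_{i\le n}$, and put $a_i'=f(x_i')-\mu_i'$. By Jensen's inequality,
\begin{equation}\label{eq:ghost}
\EE\sup_{\cF^\circ}\exp(\lambda n\Phi)\le\EE\sup_{\cF^\circ}\prod_{i=1}^n\exp\big(\lambda (a_i')^2-3\lambda a_i^2+8\lambda\varepsilon_ia_i\big).
\end{equation}
Condition on the $n$ unordered pairs $\{(x_i,\mu_i),(x_i',\mu_i')\}$. By Lemma~\ref{lem:count}, the supremum is now a maximum of at most $N$ products, which we bound by their sum. In each product the factors are independent, and the two orders of each pair are equally likely. Let $u,v\in[0,1/8]$ be the two values of $\lambda(f(x)-\mu)^2$ on pair $i$. By \eqref{eq:mgf}, factor $i$ has mean at most
\[
\frac{\exp(u-2v)+\exp(v-2u)}2\le\exp\Big(-\frac{u+v}2+\frac98(u-v)^2\Big)\le1 .
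\]
Here we used $\cosh z\le\exp(z^2/2)$ with $z=3(u-v)/2$, and then $(u-v)^2\le(u+v)/8$. So \eqref{eq:ghost} is at most $N$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{A Comparison Network}\label{sec:comp}

\begin{lemma}\label{lem:comp}
Let $0<t\le n$. There is $f_1\in\cN$, random only through $V$, such that with probability at least $1-\exp(-t)$ the predictor $g(x)=f_1(V^\top x)$ satisfies
\[
\err_n(g)\lesssim\delta_{apr}+\frac{\sigma^2R}{D}+\frac{1+t}n+\frac{\sigma^2R}{n}\,\mathbf 1\{\text{case (b)}\}.
\]
\end{lemma}

\begin{proof}
Fix $f_0\in\cN$ with $\sup_\Omega|f_0-m^*|^2\le\delta_{apr}+1/n$. Let $H=U^+V$ for the least-squares fit of case (b), and $H=(V^\top U)^{-1}$ otherwise. Absorbing $H$ in the first layer gives $f_1=f_0\circ H\in\cN$. Then $g(x)=f_0(c+\xi)$ with $\xi=HV^\top x-c$, and
\begin{equation}\label{eq:point}
(g(x)-\mu)^2\le2\delta_{apr}+2/n+8\kappa^4\|\xi\|^2 .
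\end{equation}
This follows from the Lipschitz condition if $\|\xi\|\le1/\kappa$, and from $|g(x)-\mu|\le2\kappa$ if not.

\emph{Case (a).} Here $\xi=HV^\top e$, so (A3) gives $\EE\|\xi\|^2\le\kappa^2\sigma^2R/D$. The variables $b_i=(g(x_i)-\mu_i)^2/(4\kappa^2)$ are i.i.d.\ in $[0,1]$, so $\EE\exp(b_i)\le1+2\EE b_i\le\exp(2\EE b_i)$. By Markov's inequality, $\err_n(g)\le2\err(g)+4\kappa^2t/n$ with probability at least $1-\exp(-t)$. Now bound $\err(g)$ by \eqref{eq:point}.

\emph{Case (b).} Let $E$ be the matrix with columns $e_i$. We claim that
\begin{equation}\label{eq:core}
\sum_i\|\xi_i\|^2\le8\kappa^2R\,\|E\|_{\op}^2 .
\end{equation}
When $H=(V^\top U)^{-1}$, this follows from $\xi_i=HV^\top e_i$ and $\|V^\top E\|_F^2\le R\|E\|_\op^2$. For the least-squares fit, let $Z$ have columns $z_i=VV^\top x_i-Uc_i$, so that $\xi_i=U^+z_i$. The orthonormalized true loadings compete in the fit, so $\|E-Z\|_F^2\le\|E\|_F^2$. Since $Z$ has rank at most $2R$,
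\[
\|Z\|_F^2\le2\langle E,Z\rangle\le2\sqrt{2R}\,\|E\|_{\op}\|Z\|_F ,
\]
which proves \eqref{eq:core}.

By comparing volumes, the unit sphere of $\RR^D$ has a $1/2$-net of at most $5^D$ points $v$, and $\|E\|_\op\le2\max_v\|E^\top v\|$. For $\sigma>0$, each $v$ has $\EE\exp(D\|E^\top v\|^2/(4\sigma^2))\le2^n$. Hence, with probability at least $1-\exp(-t)$,
\[
\|E\|_\op^2\le\frac{16\sigma^2}{D}(n\log2+D\log5+t)\le\frac{32\sigma^2(n+D)}D .
\]
This is also true for $\sigma=0$. Combine it with \eqref{eq:point} and \eqref{eq:core}.
\end{proof}

\subsection{The Oracle Inequality under Tucker Low-Rankness}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let the loadings satisfy (a) or (b). Put $\rho_n=(LK\log n+\sigma^2R)/n$ in case (b) with $\sigma>0$, and $\rho_n=0$ otherwise. For all $n\ge2$ and $t>0$, with probability at least $1-3\exp(-t)$,
\begin{equation}\label{eq:main}
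\err_n(\hat m)+\err(\hat m)\lesssim\delta_{opt}+\delta_{apr}+(W^2L^2+WLR)\frac{\log n}n+\frac{\sigma^2R}D+\rho_n+\frac tn .
\end{equation}
Suppose also that $R\le\kappa K$ and $WLR\ge2$. If $\rho_n\neq0$, suppose that $n\ge D$ and $n/\log n\ge KD/\sigma^2$. Then \eqref{eq:target} holds on the same event, with $C$ depending only on $\kappa$.
\end{theorem}

\begin{proof}
The right side of \eqref{eq:main} is at least $(pL\log n+t)/(3n)$, and the left side is at most $8\kappa^2$. So we may assume $p\le n$ and $t\le n$.

Take $g$ from Lemma~\ref{lem:comp}. Given $(x_i,\mu_i)_{i\le n}$, the numbers $a_i=g(x_i)-\mu_i$ are fixed, so \eqref{eq:mgf} gives $\EE\exp\big(-\lambda\sum_i(8\varepsilon_ia_i+a_i^2)\big)\le1$. Thus, with probability at least $1-\exp(-t)$,
\[
4\Delta_n(g)\le5\err_n(g)+\frac{t}{\lambda n}.
\]
By the definition of the estimator, $\Delta_n(\hat m)\le\Delta_n(g)+\delta_{opt}$. Lemma~\ref{lem:joint} now gives
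\[
\err_n(\hat m)+\err(\hat m)\le4\delta_{opt}+5\err_n(g)+\frac{14pL\log n+2t}{\lambda n}+3\eta^2 ,
\]
and Lemma~\ref{lem:comp} turns this into \eqref{eq:main}. We have used three events, each failing with probability at most $\exp(-t)$.

For \eqref{eq:target}, note that $\log(WLR)\ge\log2$ and $\sigma^2R/D\le\kappa\delta_{cor}$. If $\rho_n\ne0$, then $LK\le L^2+K^2$ and the conditions on $n$ give
\[
\rho_n\le\frac{L^2\log n}n+\frac{\sigma^2K}D+\frac{\sigma^2R}D\lesssim\delta_{sto}+\delta_{cor}.\qedhere
\]
\end{proof}

The threshold on $n$ does not involve $W$, $L$ or $t$. The condition $WLR\ge2$ only excludes the one-neuron case in which the formula for $\delta_{sto}$ vanishes. The condition $R\le\kappa K$ says what ``low rank'' has to mean. It is automatic for $M\le2$. For order-three tensors of side $d$ and ranks $r$, it reads $r^2\le3\kappa d$.

The weight tensors in \cite{wen} may also be constrained to have low CP, Tucker or tensor-train rank. The theorem remains true when both $\hat f$ and $\delta_{apr}$ are defined over such a subclass of $\cN$. Lemma~\ref{lem:joint} is uniform over the whole class. The matrix $H$ in Lemma~\ref{lem:comp} is a Kronecker product, so it acts on the first-layer weights mode by mode and raises none of these ranks.

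\section{Ablation of the Conditions}

We now drop, one at a time, the two substantive conditions used to pass from \eqref{eq:main} to \eqref{eq:target}. Both examples satisfy (A1)--(A3) with $B=\kappa=\sigma=1$ and $\Omega=\RR^R$. Both also satisfy the model equation $\EE[y\mid\tX]=\EE[y\mid\tC]=m^*(\tC)$ of \cite{wen}. We fix $t=2$.

\subsection{Size of the Core}

Let every $D_m=2$, let $R_m=2$ for $m<M$, and let $R_M=1$. Then $D=2R=2^M$ and $K\le4M$. Use the true loadings $V=U=(I_R,0)^\top$, so that case (a) holds. Let $w$ be uniform on $\{\pm R^{-1/2}\}^R$ and let $\beta\in\{0,1\}$ be an independent fair bit. Set
\[
c=\beta w,\qquad e=((1-\beta)w,\ \beta w),\qquad y=m^*(c)=\min\{1,R^{-1/2}\|c\|_1\}=\beta .
\]
Then $\EE ee^\top=I/D$, and $x=(w,\beta w)$ determines $y$. For $L=1$ and $W=2R$ we have $m^*\in\cN$, so $\delta_{apr}=0$. But $V^\top x=w$ is independent of $\beta$, so $\err(\hat m)\ge1/4$ for every sample. With $\delta_{opt}=1/n$, the right side of \eqref{eq:target} tends to $CK/D\le4CM2^{-M}$ as $n\to\infty$. This is below $1/4$ for large $M$.

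\subsection{Size of the Sample}

Let $M=R=1$, $c\equiv1$ and $y\equiv m^*\equiv0$. Let $U$ be a unit vector and $\tE$ a standard Gaussian vector. The least-squares fit $V$ is the leading left singular vector of $(x_1,\dots,x_n)$, which we sign so that $\sum_iV^\top x_i\ge0$. Case (b) holds.

Fix $n$ and let $D\to\infty$. The Gram matrix of $x_1,\dots,x_n$ and a fresh point $x$ converges in probability to $I+\mathbf 1\mathbf 1^\top$. The limit of the training block has the simple top eigenvalue $n+1$, so $\|V-\sum_ix_i/\sqrt{n(n+1)}\|\to0$ in probability. Therefore, in probability,
\[
V^\top x_i\to\sqrt{(n+1)/n}>1,\qquad V^\top x\to\sqrt{n/(n+1)}<1 .
\]
Take $L=1$, $W=2$, and the network $z\mapsto\min\{1,k\max(1-z,0)\}$ with $k=k(n)$ large. With probability tending to one it has zero training loss, and so is an exact minimizer. Yet its out-of-sample error tends to $1$ in probability. The right side of \eqref{eq:target} tends to a quantity of order $C(\log n)/n$. Hence no threshold on $n$ that is independent of $D$ can suffice in case (b).

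\section{Conclusion}

Under the conditions of Theorem~\ref{thm:main}, the oracle inequality for TTL follows from a count of rounded networks, one uniform exponential moment, and a comparison network. The tensor structure enters only through the parametrization of the class and the comparison network. Two questions remain: the smallest sample size at which same-sample loadings attain \eqref{eq:target}, and the analogous bounds for features with CP or tensor-train structure.

\end{document}
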